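\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{ass}[theo]{Assumption}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\Sy}{\mathbb S}
\newcommand{\lb}{\lambda}
\newcommand{\PO}{\mathcal P_\Omega}
\newcommand{\hr}{\widehat r_\lambda}

\begin{document}

\title[Generic uniqueness for the matrix LASSO]{A sharp rank threshold for the generic uniqueness of the matrix LASSO}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The matrix LASSO estimates a partially observed matrix by penalizing least squares with the nuclear norm. Its design is a set of entries, so the usual arguments for generic designs do not apply. We give conditions on this set alone under which, for almost every observation and all tuning parameters at once, the estimator is unique below a critical rank. No assumption is made on the signal. For random sampling with $d$ entries per row, the critical rank is of order $d$ when $\log n\ll d\ll n/\log n$, and it equals $(2+o(1))d$ when moreover $d\ll(n/\log n)^{1/3}$. At that rank, uniqueness fails on an open set of observations. The sharp constant comes from a general position condition expressed through graph minors.
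\end{abstract}

\maketitle

\section{Introduction}

\subsection{Problem statement and main results}
In the matrix completion model one observes $y=\PO(M^*)+z$. Here $M^*$ is an unknown $m\times n$ matrix, $\PO$ keeps the entries in a set $\Omega$ and replaces the others by zero, and the noise $z$ has a density on the space $\R^\Omega$ of matrices supported by $\Omega$. The standard estimator is the matrix LASSO
\begin{equation}\label{lasso}
\widehat M_\lb\in\operatorname*{argmin}_{M\in\R^{m\times n}}\ \frac12\|y-\PO(M)\|_F^2+\lb\|M\|_*,
\end{equation}
where $\|M\|_*$ is the sum of the singular values. For $\lb=0$, we understand (\ref{lasso}) as the minimization of $\|M\|_*$ subject to $\PO(M)=y$. See \cite{CR} for the noiseless theory, \cite{CP,Klopp} for error bounds and \cite{MHT} for the computation of the path.

The purpose of (\ref{lasso}) is to predict the missing entries, and these are exactly the entries on which two solutions may differ. For the ordinary LASSO, Chr\'etien and Darses \cite{CD} sought a condition on the design alone ensuring that, almost surely, the solution is unique for every $\lb$. General position of the columns is sufficient \cite{Tib}, and exact conditions are now known for all polyhedral norms \cite{ES,ST}. The nuclear norm is not polyhedral, and $\PO$ is far from generic.

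The results we know of for (\ref{lasso}) are of a different kind. Exact recovery theorems \cite{CR} give uniqueness for noiseless incoherent matrices. With noise, \cite{Chen} shows that all solutions are very close to one another, under assumptions on the incoherence, the noise level and $\lb$. The criteria of \cite{HP,NP} involve the solution itself. The generic uniqueness theorem for semidefinite programs \cite{AHO} perturbs the cost and the constraints, which are fixed here. Finally, \cite{SC,KTT} study when $\Omega$ determines a generic matrix of given rank, but a generic $y$ need not produce a generic $\widehat M_\lb$.

We answer the question of \cite{CD} for (\ref{lasso}) in terms of a rank. For $\lb>0$, let $\hr$ be the multiplicity of $\lb$ as a singular value of the residual $y-\PO(\widehat M_\lb)$. This is the analogue of the size of the equicorrelation set in \cite{Tib}. It can be computed from any one solution, and it bounds the rank of all of them. The definition for $\lb=0$ is given in Section \ref{opt}.

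\begin{theo}\label{main}
There are absolute constants $c,C>0$ with the following property. Let $m=n$, let each entry belong to $\Omega$ independently with probability $d/n$, and fix $\varepsilon>0$. Each statement below holds with probability tending to one over $\Omega$.
\begin{enumerate}
\item Let $d\ge C\log n$. For almost every $y$ and every $\lb\ge0$, any solution of (\ref{lasso}) of rank at most $cd$ is the only solution.
\item Let $\log n\ll d\ll(n/\log n)^{1/3}$. For almost every $y$, the solution is unique at every $\lb\ge0$ such that $\hr\le(2-\varepsilon)d$.
\item Let $\log n\ll d\ll n/\log n$. For every $\lb>0$, there is a nonempty open set of $y$ on which $\hr\le(2+\varepsilon)d$ and (\ref{lasso}) has infinitely many solutions.
\end{enumerate}
\end{theo}

The threshold $2d$ is four times the rank at which the number of parameters reaches the number of observations. Parts (2) and (3) come from two deterministic results, Theorems \ref{uniq} and \ref{fail}. For $d$-regular expanders of large girth, these give uniqueness for $\hr\le2d-2$ and failure at $\hr=2d$.

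We leave open the value $2d-1$ in that case, as well as the constant $2$ for denser random designs. Part (3) gives failure with positive probability under Gaussian noise; we do not claim that this probability is large.

\subsection{Plan of the paper}
In Section \ref{opt}, the optimality conditions reduce uniqueness to a dimension bound. Section \ref{gen} proves this bound under a General Position Condition and constructs the open sets of non-uniqueness. Section \ref{des} treats expanders and random designs.

\subsection{Notations}
The transpose of $M$ is $M^t$ and its operator norm is $\|M\|$. The space $\Sy_r$ of symmetric $r\times r$ matrices has dimension $t_r=r(r+1)/2$. We write $u\odot v=uv^t+vu^t$, and $a\ll b$ means $a/b\to0$.

We view $\Omega$ as the edge set of a bipartite graph $G$ whose $N=m+n$ vertices are the rows and the columns. For a vertex set $S$, $G[S]$ is the induced subgraph and $\partial S$ is the set of vertices outside $S$ with a neighbor in $S$. A \emph{separation} is a pair $(A,B)$ of sets covering the vertices, with no edge between $A\setminus B$ and $B\setminus A$. Its order is $|A\cap B|$. A \emph{complete minor} of order $h$ is a family of $h$ disjoint connected vertex sets, called branch sets, any two of which are joined by an edge.

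Dimensions are those of semialgebraic sets \cite{BCR}. Such a set is a finite union of smooth manifolds. A semialgebraic map does not increase dimension, and the dimension of its domain is at most that of its image plus the largest dimension of a fiber.

\section{Optimality conditions}\label{opt}

By the subdifferential formula for a norm, $M$ solves (\ref{lasso}) if and only if there exists $\theta\in\R^\Omega$ such that
\begin{equation}\label{kkt}
y=\PO(M)+\lb\theta,\qquad\|\theta\|\le1,\qquad\langle\theta,M\rangle=\|M\|_*.
\end{equation}
We call $\theta$ a \emph{certificate}. All solutions share $\PO(M)$, by strict convexity when $\lb>0$, and hence also $\|M\|_*$. A certificate of one solution thus certifies all of them.

For $\|\theta\|\le1$, let $r=r(\theta)$ be the multiplicity of the singular value $1$. We let $\hr$ be the least $r(\theta)$ over all certificates. This agrees with the previous definition when $\lb>0$. Choose $U\in\R^{m\times r}$ and $V\in\R^{n\times r}$ with orthonormal columns such that
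\begin{equation}\label{top}
\theta V=U,\qquad\theta^tU=V.
\end{equation}
The singular value decomposition of $M$ shows that $\langle\theta,M\rangle=\|M\|_*$ exactly when $M=URV^t$ with $R\in\Sy_r$ positive semidefinite. The solution set is therefore
\begin{equation}\label{sol}
\{URV^t:\ R\succeq0,\ \PO(URV^t)=y-\lb\theta\}.
\end{equation}
Call $\theta$ \emph{degenerate} if $\PO(UQV^t)=0$ for some nonzero $Q\in\Sy_r$. If the solution is not unique, then every certificate is degenerate.

It will be convenient to use the matrices
\[
\Sigma(\theta)=\begin{pmatrix}I&-\theta\\-\theta^t&I\end{pmatrix}\succeq0,\qquad P=\begin{pmatrix}U\\V\end{pmatrix}.
\]
The columns of $P$ form a basis of $\ker\Sigma(\theta)$. Let $p_i\in\R^r$ be the row of $P$ at the vertex $i$. By (\ref{top}), $p_i$ is a linear combination of the $p_j$ at its neighbors. Hence $\theta$ is nondegenerate if and only if
\begin{equation}\label{sap}
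\operatorname{span}\{p_i\odot p_j:\ ij\in\Omega\text{ or }i=j\}=\Sy_r.
\end{equation}
This is the Strong Arnold Property used by Colin de Verdi\`ere \cite{CdV}. Its link with unique semidefinite completions is studied in \cite{LV}.

A first consequence is that uniqueness for \emph{every} $y$ is too much to ask. The positive half of the next statement resembles the classical uniqueness of best $L^1$ approximation by $H^1$, and may be known.

\begin{cor}
Fix $\lb\ge0$. Problem (\ref{lasso}) has a unique solution for every $y$ if and only if the sets $\Omega_i=\{j:(i,j)\in\Omega\}$ are totally ordered by inclusion.
\end{cor}

\begin{proof}
Suppose that they are, and let $D=UQV^t$ vanish on $\Omega$. The matrix $\theta D^t=UQU^t$ is symmetric, and its $(i,k)$ entry vanishes whenever $\Omega_i\subset\Omega_k$. Thus $Q=0$.

Otherwise, there are $(i,j),(k,l)\in\Omega$ with $(i,l),(k,j)\notin\Omega$. Take $\theta=e_ie_j^t+e_ke_l^t$ and $y=(1+\lb)\theta$. By (\ref{sol}), $\theta+s(e_ie_l^t+e_ke_j^t)$ is a solution for all $|s|\le1$.
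\end{proof}

As in \cite{CD}, uniformity in $\lb$ will come from a dimension count. Let $\mathcal D_r$ be the set of degenerate $\theta\in\R^\Omega$ with $\|\theta\|\le1$ and $r(\theta)=r$. Note that $\mathcal D_0$ is empty.

\begin{lemm}\label{crit}
If $\dim\mathcal D_r<|\Omega|-t_r$, then almost every $y$ has no certificate in $\mathcal D_r$ for any $\lb\ge0$.
\end{lemm}

\begin{proof}
For $\theta\in\mathcal D_r$, the space $\PO(U\Sy_rV^t)$ has dimension at most $t_r-1$. The points $\lb\theta+\PO(URV^t)$ thus form a set of dimension at most $1+\dim\mathcal D_r+t_r-1<|\Omega|$.
\end{proof}

\section{Uniqueness of the matrix LASSO estimator}\label{gen}

\subsection{The General Position Condition}

\begin{ass}[General Position Condition of order $r$]\label{gp}
With $t=r(r+1)$:
\begin{itemize}
\item[(a)] $G$ has a complete minor of order $2t+1$;
\item[(b)] if $t<|S|\le N/2$, then $|\partial S|>t$;
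\item[(c)] if $|S|\le t$ and $S$ contains $k$ disjoint edges, $1\le k\le r$, then $|\partial S|>kr-t_k$.
\end{itemize}
\end{ass}

Conditions (a) and (b) are mild for large sparse expanders. Condition (c) determines the threshold.

We first need to attach a complete minor to prescribed vertices. The following lemma and its proof are essentially due to Robertson and Seymour \cite[Section 5]{RS}. We include the argument for the precise form that we use.

\begin{lemm}\label{root}
In any graph $G$, let $X$ be a set of $\ell$ vertices and let $C_1,\dots,C_h$ be disjoint nonempty vertex sets, with $h\ge2\ell$. Assume that:
\begin{itemize}
\item[(i)] for each $s$, either $C_s$ avoids $X$, is connected and is adjacent to all the other sets, or every component of $G[C_s]$ meets $X$;
\item[(ii)] no separation $(A,B)$ of order less than $\ell$ has $X\subset A$ and some $C_s\subset B\setminus A$.
\end{itemize}
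Then $G$ has a complete minor $(T_x)_{x\in X}$ with $x\in T_x$ and $|T_x|\ge2$.
\end{lemm}

\begin{proof}
We use induction on the number of vertices plus edges. We may delete the edges inside $X$ and the isolated vertices outside $X\cup\bigcup C_s$.

Suppose that a separation $(A,B)$ of order $\ell$ has $X\subsetneq A$ and some $C_s\subset B\setminus A$. Put $X'=A\cap B$. Every $C_u$ meets $B$, since it is $C_s$ or is adjacent to it. A component of $G[C_u\cap B]$ avoiding $X'$ is a component of $G[C_u]$ avoiding $X$, and so is all of $C_u$. Thus (i) holds for $X'$ and the sets $C_u\cap B$ in the smaller graph $G[B]$. So does (ii), since a violating separation $(A',B')$ would give the violating separation $(A\cup A',B')$ of $G$. Induction provides a minor rooted at $X'$. By (ii) and Menger's theorem, $G[A]$ contains $\ell$ disjoint paths from $X$ to $X'$, which we add to its branch sets.

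Suppose now that there is no such separation. If some edge does not join two different sets $C_s$, contract it. The new vertex belongs to $X$, or to $C_s$, when one of the two ends does. This preserves (i). A separation violating (ii) after contraction would lift either to one violating (ii) or to one of the kind just excluded. Induction applies again.

In the remaining case, each $C_s$ is a single vertex outside $X$ or a subset of $X$. The vertices outside $X$ then form a clique of size at least $h-\ell\ge\ell$. If some $X_0\subset X$ had $|\partial X_0|<|X_0|$, the separation $(X\cup\partial X_0,X_0^c)$ would violate (ii). By Hall's theorem, $X$ can be matched into the clique. The edges of the matching are the required branch sets.
\end{proof}

\begin{theo}\label{uniq}
Let Assumption \ref{gp} hold with order $r_0$. Then, for almost every $y$, problem (\ref{lasso}) has a unique solution at every $\lb\ge0$ such that $\hr\le r_0$.
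\end{theo}

\begin{proof}
Put $t=r_0(r_0+1)$. By Lemma \ref{crit}, it is enough to rule out $\dim\mathcal D_r\ge|\Omega|-t_r$ for $1\le r\le r_0$. We show that in so large a family, the entries away from a few vertices are free. Degeneracy then forces kernel vectors with small support, and these impose too many equations.

\subsubsection*{Study of the free entries}
Let $\R^G$ be the space of symmetric $N\times N$ matrices supported by the diagonal and the edges of $G$. The matrices $\Delta\Sigma(\theta)\Delta$, with $\theta\in\mathcal D_r$ and $\Delta$ positive diagonal, form a subset of $\R^G$ of codimension at most $t_r$. They are positive semidefinite of corank $r$, and (\ref{sap}) fails for any basis $P$ of their kernel. This set contains a smooth manifold $Y$ of codimension $\gamma\le t_r$ on which every principal submatrix has constant rank.

Choose a set $F$ of $\gamma$ coordinates of $\R^G$ spanning a complement of some tangent space of $Y$. The projection of $Y$ onto the other coordinates has nonempty interior. Let $W$ be the set of vertices involved in $F$, so that $|W|\le t$.

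Let $(C_s)$ be the minor in (a). Among the separations with $W\subset A$ and some $C_s\subset B\setminus A$, choose $(A,B)$ of least order. Put $X=A\cap B$ and $O=B\setminus A$. Taking $A=W$ and all vertices for $B$ is allowed, so $|X|\le t$. Every branch set meets $B$, and those avoiding $X$ lie in $O$. Hence $|O|>t$. Since $\partial O\subset X$, (b) gives $|O|>N/2$. A second use of (b) gives
\begin{equation}\label{small}
|A\setminus B|\le t.
\end{equation}
By minimality of the order, Lemma \ref{root} applies to $X$ and the sets $C_s\cap B$ in $G[B]$. It yields a complete minor $(T_x)_{x\in X}$ of $G[B]$.

For $\Sigma\in\R^G$ with $\Sigma_{OO}$ invertible, define $H\in\R^{B\times X}$, with rows $h_i$, by
\[
H_X=I,\qquad H_O=-\Sigma_{OO}^{-1}\Sigma_{OX}.
\]
Let $E_B$ consist of the edges of $G[B]$ and the pairs $ii$ with $i\in B$. Consider the property
\begin{equation}\label{star}
\Sigma_{OO}\text{ is invertible and }\operatorname{span}\{h_i\odot h_j:ij\in E_B\}=\Sy_{|X|}.
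\end{equation}
It is a Zariski open condition on the rows of $\Sigma$ indexed by $O$, and these contain no coordinate of $F$.

Property (\ref{star}) holds for the block diagonal matrix equal to the graph Laplacian of $G[T_x]$ on each $T_x$ and to the identity elsewhere. Indeed, one then has $h_i=e_x$ on $T_x$, and any two branch sets are adjacent. Consequently (\ref{star}) holds at some $\Sigma\in Y$. We fix this $\Sigma$ and a basis $P$ of its kernel.

\subsubsection*{Uniqueness: first part}
Since $O$ has no neighbor outside $B$, the equation $\Sigma P=0$ gives $P_B=HP_X$. Write $r-k$ for the rank of $P_X$. By (\ref{star}),
\begin{equation}\label{bulk}
\dim\operatorname{span}\{p_i\odot p_j:ij\in E_B\}=t_{r-k}.
\end{equation}
As (\ref{sap}) fails, $k\ge1$.

Let $K$ be the $k$-dimensional space of kernel vectors vanishing on $X$. They vanish on $B$, so the union $S$ of their supports lies in $A\setminus B$. For a positive semidefinite matrix, a kernel vector of a principal submatrix, extended by zero, is a kernel vector of the whole matrix. Thus $K=\ker\Sigma_{SS}$.

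The submatrix of $\theta$ indexed by $S$ therefore has $k$ singular values equal to one. It has a nonzero $k\times k$ determinant, so $S$ contains $k$ disjoint edges. By (\ref{small}) and (c),
\begin{equation}\label{bd}
|\partial S|>kr-t_k.
\end{equation}

\subsubsection*{Uniqueness: second part}
We select three disjoint sets of coordinates of $\R^G$:
\begin{itemize}
\item $E_1$ consists of the diagonal entries at $k$ vertices of $S$ such that restricting $K$ to these vertices is bijective;
\item $E_2$ consists of one edge from each vertex of $\partial S$ to $S$;
\item $E_3\subset E_B$ indexes a basis of the space in (\ref{bulk}).
\end{itemize}
We claim that a tangent vector $\omega$ to $Y$ at $\Sigma$ supported by $E_1\cup E_2\cup E_3$ is zero.

Take a curve $\Sigma(s)$ in $Y$ through $\Sigma$ with velocity $\omega$. Since $\Sigma_{SS}(s)$ has constant rank, each $\varphi\in K$ extends to a smooth curve $\varphi(s)\in\ker\Sigma(s)$ supported by $S$. Differentiation gives
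\begin{equation}\label{diff}
\omega\varphi+\Sigma\dot\varphi=0.
\end{equation}
Hence $\psi^t\omega\varphi=0$ for all $\varphi,\psi\in K$. Only $E_1$ contributes to this expression, so $\omega$ vanishes on $E_1$, and $\omega_{SS}=0$.

The rows of (\ref{diff}) indexed by $S$ now show that $\dot\varphi\in K$. Thus $\omega\varphi=0$ for all $\varphi\in K$. At $j\in\partial S$ this reads $\omega_{ji}\varphi_i=0$, where $ji$ is the selected edge. Some $\varphi\in K$ has $\varphi_i\ne0$, so $\omega$ vanishes on $E_2$.

Finally, $\Sigma(s)$ has constant rank, which gives $P^t\omega P=0$ in the same way. So $\omega$ vanishes on $E_3$, and the claim is proved.

The claim and (\ref{bd}) imply
\[
\gamma\ge k+|\partial S|+t_{r-k}>k+kr-t_k+t_{r-k}=t_r,
\]
a contradiction.
\end{proof}

\subsection{Failure of uniqueness on an open set}
The next result shows that an obstruction with $k=1$ does occur: a single observed entry can split off from the rest of the certificate.

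\begin{theo}\label{fail}
Let $ab$ be an edge of $G$ and put $r=\deg a+\deg b$. Assume that $G$ has a complete minor of order $2r+1$, and that $|\partial S|\ge r-1$ whenever $3\le|S|\le N/2$. Then, for every $\lb>0$, there is a nonempty open set of $y$ on which $\hr=r$ and (\ref{lasso}) has infinitely many solutions.
\end{theo}

\begin{proof}
We construct one degenerate certificate and then show that it persists.

\subsubsection*{Construction of the certificate}
Let $G'$ be $G$ with $a$ and $b$ removed. It has a complete minor of order $2r-1$. Let $X$ consist of the $r-2$ vertices of $\partial\{a,b\}$ and one more vertex of $G'$.

Suppose that a separation $(A,B)$ of $G'$ of order at most $r-2$ has $X\subset A$ and a branch set in $B\setminus A$. Then $(A\setminus B)\cup\{a,b\}$ and $B\setminus A$ are disjoint sets with at least three vertices each, whose boundaries in $G$ lie in $A\cap B$. The smaller one contradicts the assumption. Lemma \ref{root} thus gives a complete minor $T_1,\dots,T_{r-1}$ of $G'$, with $|T_s|\ge2$ and one vertex of $X$ in each $T_s$.

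Set $T_0=\{a,b\}$. For an edge $ij$ inside $T_s$, $0\le s<r$, put $\theta^0_{ij}=(d_id_j)^{-1/2}$, where the degrees are taken in $G[T_s]$. Set all other entries to zero. By the Perron--Frobenius theorem, each block has largest singular value $1$, and it is simple. So $r(\theta^0)=r$. Indexing the coordinates of $\R^r$ from $0$, we may take $p_i$ to be a positive multiple of $e_s$ on $T_s$, and zero outside the branch sets.

\subsubsection*{Perturbation}
Since $T_1,\dots,T_{r-1}$ are pairwise adjacent, the restriction of $\theta^0$ to $G'$ is nondegenerate. The symmetric matrices of given corank form a manifold, whose normal space at a matrix with kernel basis $P'$ consists of the $P'QP'^t$ with $Q$ symmetric. Nondegeneracy therefore says that $\theta'\mapsto\Sigma(\theta')$, defined on $G'$, is transversal to the matrices of corank $r-1$.

Let $Y$ be the set of $\theta$ near $\theta^0$ which agree with $\theta^0$ in row $a$ and column $b$, and whose restriction $\theta'$ to $G'$ has $\dim\ker\Sigma(\theta')=r-1$. By transversality, $Y$ is a manifold. On it $\|\theta\|=1$ and $r(\theta)=r$. Its tangent space at $\theta^0$ consists of the elements supported by $G'$ of
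\[
L=\Big\{\omega\in\R^\Omega:\sum_{ij\in\Omega}\omega_{ij}\,p_i\odot p_j=0\Big\}.
\]
Each edge meeting $T_0$ is the only one contributing a multiple of $e_0\odot e_s$, for its own index $s$. So every element of $L$ is supported by $G'$, and the tangent space is $L$ itself. Its orthogonal complement in $\R^\Omega$ is $\PO(U\Sy_rV^t)$.

Choose $U(\theta)$ and $V(\theta)$ smoothly on $Y$, with $p_a=p_b=e_0$ and all other $p_i$ orthogonal to $e_0$. We have just shown that
\[
(\theta,R)\in Y\times\Sy_r\longmapsto\lb\theta+\PO\big(U(\theta)RV(\theta)^t\big)
\]
is a submersion at $(\theta^0,0)$. It is then a submersion at $(\theta^0,sI)$ for small $s>0$, so the pairs with $R\succ0$ cover a nonempty open set of $y$.

For each $\theta\in Y$, some nonzero $v\in\R^r$ is orthogonal to $e_0$ and to the $r-2$ vectors $p_j$, $j\in\partial\{a,b\}$. Then $Q=e_0\odot v$ satisfies $\PO(UQV^t)=0$. By (\ref{sol}), $U(R+uQ)V^t$ is a solution for all small $u$.
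\end{proof}

\section{Deterministic and random designs}\label{des}

\subsection{Expanders of large girth}
The following corollary applies, for example, to the bipartite Ramanujan graphs of \cite{LPS}.

\begin{cor}
Fix $d\ge3$ and $\alpha>0$. Let $G$ be $d$-regular, with $|\partial S|\ge\alpha|S|$ for $|S|\le N/2$, and with girth large enough in terms of $d$ and $\alpha$. For almost every $y$, the solution is unique at every $\lb\ge0$ such that $\hr\le2d-2$. For every $\lb>0$, uniqueness fails with $\hr=2d$ on a nonempty open set of $y$.
\end{cor}

\begin{proof}
A graph with no complete minor of order $h$ has a separation of order at most $h^{3/2}\sqrt N$ with $|A\setminus B|,|B\setminus A|\le2N/3$ \cite{AST}. Large girth forces $N$ to be large, so expansion provides the required minors.

For nonempty $S$ of bounded size, $G[S\cup\partial S]$ is a forest. Counting edges gives $|\partial S|\ge(d-2)|S|+2$. Together with expansion for larger sets, this yields (b) and the boundary assumption of Theorem \ref{fail}. For $r=2d-2$ and $|S|\ge2k$, it reduces (c) to $k^2-3k+4>0$, which always holds.
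\end{proof}

\subsection{Sparse random designs}
From now on $m=n$, and each entry is observed independently with probability $q=d/n$.

\begin{proof}[Proof of Theorem \ref{main} (2) and (3)]
Fix a small $\delta\in(0,1/10)$. We claim that, with probability tending to one,
\begin{equation}\label{exp}
|\partial S|\ge\min\{(1-3\delta)d|S|,\ \delta n/3\}\qquad\text{for all }|S|\le n.
\end{equation}
For $|S|\le\delta/q$, $|\partial S|$ is a sum of independent indicators with mean at least $(1-\delta)^2d|S|$. Chernoff's inequality and a union bound apply because $d\gg\log n$. For $\delta/q<|S|\le\delta n/10$, a subset of size $\lfloor\delta/q\rfloor$ gives $|\partial S|\ge\delta n/2-\delta n/10$. For larger $S$, we may assume that $S$ has at least $\delta n/20$ rows and at most $n/2$ columns. Outside an event of probability $4^ne^{-\delta nd/80}$, any $\delta n/20$ rows and $n/4$ columns span an edge. Hence $|\partial S|\ge n/4$, and (\ref{exp}) follows.

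Next, $G$ has complete minors of any order $h\ll\sqrt{nd/\log n}$. To see this, write $\Omega$ as the union of two independent samples of density at least $q/2$. A random bipartite graph whose expected degree exceeds $\log n+\log\log n$ by a diverging amount is Hamiltonian with probability tending to one \cite{Fr}. Cut a Hamilton cycle of the first sample into $h$ arcs, each with at least $\lfloor n/h\rfloor$ rows and as many columns. The second sample joins all pairs of arcs, except with probability $h^2\exp(-q\lfloor n/h\rfloor^2/2)=o(1)$.

In case (2), $d^2\ll\sqrt{nd/\log n}\le n$. Taking $6\delta<\varepsilon$ in (\ref{exp}), we obtain Assumption \ref{gp} with order $\lfloor(2-\varepsilon)d\rfloor$, and Theorem \ref{uniq} applies. In case (3), all degrees are $(1+o(1))d$ and $d\ll\sqrt{nd/\log n}$. Theorem \ref{fail} then applies to any edge.
\end{proof}

\subsection{Random designs of arbitrary density}
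For denser designs, the minors required by Assumption \ref{gp} no longer exist. We bound instead the dimension of the set $\mathcal Z_\rho$ of matrices of rank $\rho$ that vanish on $\Omega$.

\begin{lemm}\label{rand}
There are absolute constants $C$ and $\eta\in(0,1/12)$ such that, for $d\ge C\log n$, the following hold with probability tending to one, also with rows and columns exchanged.
\begin{itemize}
\item[(i)] All degrees are at least $3d/4$.
\item[(ii)] Suppose that each column in $J$ has at least $d/4$ neighbors in a set $I$ of rows. If $|J|\le n/100$, then $|I|\ge3|J|$. If $|I|\le n/100$, then $|I|\ge2\eta d|J|$.
\item[(iii)] For $\rho\le\eta d$, every matrix in $\mathcal Z_\rho$ has at most $10^{-4}n^2$ nonzero entries.
\end{itemize}
\end{lemm}

\begin{proof}
Chernoff's inequality gives (i). By \cite[Theorem 5.2]{LR}, the centered adjacency matrix has norm at most $C_0\sqrt d$ with probability tending to one, for an absolute constant $C_0$. In (ii), this gives
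\[
d|J|/4\le q|I||J|+C_0\sqrt{d|I||J|}.
\]
Both assertions follow for large $n$, provided that $50C_0^2\eta\le1$.

For (iii) we use symmetrization and count patterns of low-rank matrices, in the spirit of \cite{SAJ}. Put $\beta=10^{-4}/2$ and $\rho=\lfloor\eta d\rfloor$. Let $\Omega'$ be the union of $\Omega$ and an independent copy. If some matrix violates (iii), then with conditional probability at least $1/2$ it has at least $\beta nd$ nonzero entries in $\Omega'$. Also, $|\Omega'|\le3nd$ with probability tending to one.

A family of $u$ quadratic polynomials in $v$ variables has at most $\binom{2u+v}{v}$ zero patterns \cite{RBG}. Matrices of rank at most $\rho$ thus have at most $(4ed/\rho)^{2n\rho}$ zero patterns on $\Omega'$. Given $\Omega'$, its entries belong to $\Omega$ independently with probability at least $1/2$. So (iii) fails with probability at most
\[
o(1)+2\,(4ed/\rho)^{2n\rho}\,2^{-\beta nd},
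\]
which tends to zero if $\eta$ is small enough.
\end{proof}

We assume (i)--(iii) in the rest of the paper.

\begin{lemm}\label{one}
Let $k\le d/4$. Let $I$ be a set of rows, and let $J$ be a set of columns each having at least $d/2$ neighbors in $I$. Fix subsets $J_1,\dots,J_k$ of $J$ of size at most $n/100$, and real numbers $c_{ij}$. Consider the families $(a_i)_{i\in I}$, $(b_j)_{j\in J}$ in $\R^k$ such that
\[
a_i^tb_j=c_{ij}\ \text{ on }\Omega\cap(I\times J),\qquad(b_j)_s=0\ \text{ for }j\notin J_s,
\]
at least $w$ of the $b_j$ are nonzero, and the $b_j$ span a space of dimension at least $\kappa$. These families form a set of dimension at most $k|I|-w-\kappa d/12$.
\end{lemm}

\begin{proof}
For $j\in J$, let $I_j$ be the set of its neighbors in $I$, and put
\begin{align*}
F_j&=\{f\in\R^k:\ a_i^tf=0\text{ for }i\in I_j,\ f_s=0\text{ whenever }j\notin J_s\},\\
\Lambda_j&=\Big\{\mu\in\R^I\text{ supported by }I_j:\ \sum_i\mu_ia_i=0\Big\}.
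\end{align*}
Then $\dim\Lambda_j\ge d/4$. Set $F_j'=F_j+\R b_j$ and $u=\sum_j\dim F_j'$, so that $u\ge w$.

Work on a manifold of maximal dimension in our set on which each $\dim F_j$ is constant, and let $(\dot a,\dot b)$ be a tangent vector. If $\dot a=0$, then $\dot b_j\in F_j$ for all $j$. In general, each $f\in F_j'$ extends smoothly along the manifold with $a_i^tf$ constant for $i\in I_j$. Differentiating, we get $\sum_i\mu_i\dot a_i^tf=0$ for $\mu\in\Lambda_j$. So $\dot a$ is orthogonal to $\mathcal N=\sum_j\Lambda_j\otimes F_j'$, and the dimension is at most
\[
k|I|-\dim\mathcal N+u.
\]

Choosing $\kappa$ independent vectors $b_j$ shows that $\dim\mathcal N\ge\kappa d/4$. For a second bound, call a coordinate \emph{leading} for a subspace if it is the first nonzero coordinate of one of its vectors. The number of leading coordinates equals the dimension.

Let $J_s'\subset J_s$ be the set of $j$ for which $s$ is leading for $F_j'$. Let $I_s'$ be the set of coordinates which are leading for some $\Lambda_j$ with $j\in J_s'$. Each $j\in J_s'$ has at least $d/4$ neighbors in $I_s'$, so $|I_s'|\ge3|J_s'|$ by (ii). In the lexicographic order, every $(i,s)$ with $i\in I_s'$ is leading for $\mathcal N$. Thus $\dim\mathcal N\ge3\sum_s|J_s'|=3u$.

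Averaging the two bounds gives $\dim\mathcal N\ge2u+\kappa d/12$, and the lemma follows.
\end{proof}

\begin{lemm}\label{dimZ}
For $1\le\rho\le\eta d$, we have $\dim\mathcal Z_\rho\le\rho(n-\eta d)$.
\end{lemm}

\begin{proof}
Let $Z\in\mathcal Z_\rho$. Call a row light if it has at most $n/100$ nonzero entries. By (iii), at most $n/100$ rows are not light. Choose $k$ light rows forming a basis of the span of all light rows, and complete them to a basis of the row space. Expanding each row in this basis gives
\[
Z_{ij}=a_i^tb_j+(a_i')^tb_j',\qquad a_i,b_j\in\R^k,\quad a_i',b_j'\in\R^{\rho-k}.
\]
The $b_j$ span $\R^k$ and the $a_i'$ span $\R^{\rho-k}$. The sets $J_s=\{j:(b_j)_s\ne0\}$ and $S=\{i:a_i'\ne0\}$ have size at most $n/100$. There are finitely many choices for $k$ and these sets, so we fix them.

Let $J^0$ be the set of columns with at least $d/4$ neighbors in $S$. By (ii), $2\eta d|J^0|\le|S|$. By (i), every other column has at least $d/2$ neighbors outside $S$. We count parameters in three stages.

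First, apply Lemma \ref{one} to $(a_i)_{i\notin S}$ and $(b_j)_{j\notin J^0}$, with $c_{ij}=0$ and $\kappa=\max(0,k-|J^0|)$. These vectors account for at most
\[
k(n-|S|)-\eta d(k-|J^0|)
\]
dimensions. Second, the remaining $a_i$ and $b_j$ account for at most $k|S|+k|J^0|$. Third, given all these, apply Lemma \ref{one} with rows and columns exchanged to $(b_j')_{j\le n}$ and $(a_i')_{i\in S}$, with $c_{ij}=-a_i^tb_j$. They account for at most
\[
(\rho-k)n-|S|-\eta d(\rho-k).
\]
The total is $\rho(n-\eta d)+(k+\eta d)|J^0|-|S|\le\rho(n-\eta d)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main} (1)]
Fix $r$ with $1\le r<\eta d/2$.

\subsubsection*{Study of the singular subspaces}
The pairs $(\mathcal U,\mathcal V)$ of $r$-dimensional subspaces of $\R^n$ form a manifold of dimension $2r(n-r)$. For each pair, the space
\[
\mathcal T=\{Z\in\R^{n\times n}:\ Z\mathcal V^\perp\subset\mathcal U\}
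\]
has dimension $r(2n-r)$, and its elements have rank at most $2r$. Let $\mathcal G_\tau$ be the set of pairs with $\dim(\mathcal T\cap\ker\PO)=\tau$.

Fix $Z$ of rank $\rho\in[1,2r]$. Requiring that $\mathcal V$ meet the row space of $Z$ in dimension $j$ has codimension at least $j(n-r)-j(\rho-j)$. Then $\dim Z\mathcal V^\perp=\rho-j$, and requiring that $\mathcal U$ contain this space has codimension $(\rho-j)(n-r)$. So the pairs with $Z\in\mathcal T$ have codimension at least $\rho(n-r)-\rho^2/4\ge\rho(n-2r)$.

For $\tau\ge1$, count the triples $(\mathcal U,\mathcal V,Z)$ with $Z\in\mathcal T\cap\ker\PO$ nonzero. Lemma \ref{dimZ} gives
\begin{equation}\label{grass}
\dim\mathcal G_\tau+\tau\le2r(n-r)+\max_{1\le\rho\le2r}\rho(2r-\eta d)<2r(n-r).
\end{equation}

\subsubsection*{Uniqueness: first part}
Consider the triples $(\theta,\mathcal U,\mathcal V)$, with $\theta\in\R^\Omega$, such that (\ref{top}) holds for some orthonormal bases $U$ of $\mathcal U$ and $V$ of $\mathcal V$. Given a pair in $\mathcal G_\tau$, the matrix $UV^t$ depends on $r(r-1)/2$ parameters. Since $\theta-UV^t\in\mathcal T^\perp$, it determines $\theta$ up to an element of $\R^\Omega\cap\mathcal T^\perp$, a space of dimension $|\Omega|-r(2n-r)+\tau$. By (\ref{grass}), the triples form a set of dimension at most
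\begin{equation}\label{trip}
2r(n-r)+\frac{r(r-1)}2+|\Omega|-r(2n-r)=|\Omega|-t_r,
\end{equation}
and those with $\tau\ge1$ form a set of dimension less than $|\Omega|-t_r$. Each $\theta\in\mathcal D_r$ gives a triple with $\tau\ge1$, because $UQV^t\in\mathcal T$. Lemma \ref{crit} shows that, for almost every $y$, the solution is unique whenever $\hr<\eta d/2$.

\subsubsection*{Uniqueness: second part}
It remains to compare $\hr$ with the rank of one solution. Suppose that a solution $M$ has rank $r-2$ and a certificate $\theta$ with $r(\theta)\ge r$. Extend the row space of $M$ to an $r$-dimensional subspace of the top right singular space of $\theta$. We obtain a triple as above with $M=URV^t$ and $R\in\Sy_r$ of corank two.

Such matrices $R$ form a set of dimension $t_r-3$. By (\ref{kkt}) and (\ref{trip}), the corresponding observations, over all $\lb$, form a set of dimension at most $|\Omega|-2$.

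Hence, for almost every $y$ and every $\lb$, a solution of rank $\rho<\eta d/2-2$ forces $\hr\le\rho+1$. It is then unique by the first part. For large $n$, this proves the statement with $c=\eta/4$.
\end{proof}

\end{document}
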